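# The Optimal Oracle Inequality for Inverse Covariance Matrix Estimation in Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard oracle inequalities for a high dimensional inverse covariance matrix measure sparsity one column at a time, even when the loss is the spectral norm. The benchmark suited to that loss is the *ideal risk* $r$: the spectral norm of the matrix of absolute entries, truncated at $\delta=(n^{-1}\log p)^{1/2}$. Thresholding attains this benchmark for covariance matrices. We determine what can be attained for Gaussian inverse covariance matrices, assuming only bounded eigenvalues. The answer, up to constants, is $\min\{1,\ r+r^{5/2}\delta^{-1/2}\}$. One estimate achieves this bound for all $r$, and when $p\ge n^6$ no estimate does better in the minimax sense. A vanishing ideal risk is therefore attainable if and only if $r=O(\delta^{1/3})$, and uniform consistency is possible if and only if $r=o(\delta^{1/5})$. Up to a constant multiple of the first threshold, linear programming suffices.

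**Keywords:** expander graph, Gaussian graphical model, ideal risk, inverse covariance matrix, linear programming, minimax rate, oracle inequality

## 1. Introduction

Let $X^{(1)},\dots,X^{(n)}$ be independent $\mathcal N(0,\Sigma_0)$ vectors in $\mathbb R^p$, where $p$ may be much larger than $n$. We wish to estimate $\Omega_0=\Sigma_0^{-1}$ in spectral norm. This requires some form of sparsity, and the basic question is how much is needed. Throughout, $\delta=(n^{-1}\log p)^{1/2}$.

Yuan (2010) tied the answer to approximation by graphical models of low degree. His linear programming estimate satisfies an inequality of the form

$$\|\hat\Omega-\Omega_0\|_{\ell_1}\le C\inf_\Omega\big\{\|\Omega-\Omega_0\|_{\ell_1}+\deg(\Omega)\,\delta\big\},\tag{1}$$

where $\|\cdot\|_{\ell_q}$ is the matrix $\ell_q$ operator norm and $\Omega$ ranges over a suitable oracle set. His spectral norm bound is inherited from (1). The spectral norm results of Cai, Liu and Luo (2011), Sun and Zhang (2013), Ren et al. (2015) and Cai, Liu and Zhou (2016) are likewise governed by the least sparse column. They are minimax optimal over classes defined column by column. For a given matrix, however, they can be far too large: a column with $d$ errors of size $\delta$ costs $d\delta$ in the $\ell_1$ norm but only $\sqrt d\,\delta$ in spectral norm.

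The counterpart of the right hand side of (1) for the spectral norm is

$$R(\Omega_0)=\big\|\,|\Omega_0|\wedge\delta\,\big\|_{\ell_2},$$

where the absolute value and the minimum are taken entrywise. Following Donoho and Johnstone (1994), we call it the ideal risk. If the entries of $\Omega_0$ could be observed with errors of size $\delta$, thresholding would have error $O(R(\Omega_0))$. This is the situation for covariance matrices, as studied by Bickel and Levina (2008) and El Karoui (2008). For inverse covariance matrices, Sun et al. (2017) obtained a bound involving the spectral norm of the sparsity pattern, under exact sparsity and a minimum signal condition.

We show that the spectral analogue of (1) is false in general, and we find the inequality that replaces it. With

$$\psi(r)=\min\big\{1,\ r+r^{5/2}\delta^{-1/2}\big\},$$

there is an estimate whose error is $O(\psi(R(\Omega_0)))$ for every $\Omega_0$ with bounded eigenvalues. The function $\psi$ is optimal up to constants, with no logarithmic gap. We also give a linear programming procedure that attains the ideal risk itself whenever $R(\Omega_0)\le c\delta^{1/3}$.

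The second term of $\psi$ has the following origin. Entries too small to be detected act like hidden variables, and perturb the rest of the matrix by about $r^2$ in spectral norm. Such a perturbation can cancel the edges of an expander of degree $k=r/\delta$ whose weighted adjacency matrix has norm $\sqrt k\,r^2$. What remains after the cancellation is too diffuse to be seen. The closest earlier phenomenon is the term $d\,n^{-1}\log p$ that Ren et al. (2015) found in the minimax rate for a single entry. That term is of order $r^2$ at most, so by itself it never affects the spectral norm rate.

Section 2 describes the two procedures and Section 3 states the results. Section 4 discusses what remains open, and Section 5 contains the proofs.

## 2. Methodology

We write $\|M\|_F$ for the Frobenius norm, $\|M\|_{\rm col}$ for the largest Euclidean length of a column, and $\langle K,M\rangle={\rm tr}(K'M)$. The spectral norm of the sparsity pattern of $M$ is denoted by $\rho(M)=\|\mathbb I(M\ne0)\|_{\ell_2}$. We often use the fact that $|M|\le M_1$ entrywise implies $\|M\|_{\ell_q}\le\|M_1\|_{\ell_q}$.

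Fix a known $\nu\ge2$, and let $\mathcal E$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[\nu^{-1},\nu]$. We assume that $3\le n\le p$ and $\delta\le\nu^{-1}$. Sample covariance matrices are not centered.

### 2.1 The Ideal Risk

For $1\le q\le\infty$, define

$$R_q(\Omega)=\big\||\Omega|\wedge\delta\big\|_{\ell_q},\qquad R=R_2,\qquad \eta(\Omega)=\big\||\Omega|\wedge\delta\big\|_{\rm col}.$$

The quantity $R_q$ is the best trade-off between approximation error and complexity:

$$R_q(\Omega_0)\le\min_\Omega\Big\{\big\||\Omega-\Omega_0|\big\|_{\ell_q}+\delta\,\|\mathbb I(\Omega\ne0)\|_{\ell_q}\Big\}\le2R_q(\Omega_0).$$

The first inequality follows from an entrywise comparison, and the second by taking $\Omega=\Omega_0\,\mathbb I(|\Omega_0|\ge\delta)$. For $q=1$, the middle expression is the benchmark in (1). On $\mathcal E$, symmetry and the Riesz–Thorin theorem give

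$$\delta\le\eta\le R\le R_q\le R_1,\qquad \eta^2\le\delta R_1.\tag{2}$$

For $r\ge\delta$, let $\mathcal M(r)=\{\Omega\in\mathcal E:R(\Omega)\le r\}$.

### 2.2 Initial Estimate

Let $S_0$ be the sample covariance matrix of the first $n_0=\lfloor n/3\rfloor$ observations, and let $\tau=C_0\delta$. Both procedures start from the columnwise linear program of Cai, Liu and Luo (2011). The $j$th column of $\tilde\Omega$ solves

$$\min_\beta\|\beta\|_{\ell_1}\quad\text{subject to}\quad\|S_0\beta-e_j\|_{\ell_\infty}\le\tau,$$

and is set to zero if the program is infeasible.

### 2.3 Correction by Linear Programming

The first procedure repeats three operations on fresh observations. It applies a one-step bias correction in the manner of Zhang and Zhang (2014) and Janková and van de Geer (2015). It then symmetrizes as in Yuan (2010), except that small discrepancies are not charged. Finally it thresholds.

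Let $T$ be the smallest positive integer with $2^T\tau\ge\nu$, and put $\tau_t=2^{T-t}\tau$. From the unused observations, form disjoint batches of sizes $n_t=\lfloor2^{t-T-2}n\rfloor$, $1\le t\le T$, with sample covariance matrices $S^{(t)}$.

> **Algorithm for $\hat\Omega_{\rm LP}$**
>
> Set $\Omega^{(0)}=0$. For $t=1,\dots,T$:
>
> 1. If $\|\Omega^{(t-1)}\|_{\rm col}>2\nu$, replace $\Omega^{(t-1)}$ by $0$.
> 2. Set $Y=\tilde\Omega+\Omega^{(t-1)}(I-S^{(t)}\tilde\Omega)$.
> 3. Find a symmetric $M$ minimizing $\max_j\sum_i(|M_{ij}-Y_{ij}|-\tau_t)_+$.
> 4. Set $\Omega^{(t)}_{ij}={\rm sign}(M_{ij})(|M_{ij}|-2\tau_t)_+$.
>
> Return $\hat\Omega_{\rm LP}=\Omega^{(T)}$.

Step 3 is a linear program, and $T=O(\log n)$.

### 2.4 Correction along Test Matrices

The second procedure covers the whole range of the ideal risk, but takes exponential time. It estimates many linear functionals $\langle K,\Omega_0\rangle$, each with a bias correction adapted to the singular vectors of $K$.

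Fix $r\ge\delta$ for now, and put $k=r/\delta$. Let $S_1$ and $S_2$ be the sample covariance matrices of the second and third groups of $n_0$ observations. Let $\tilde B$ minimize $\|M-\tilde\Omega\|_{\rm col}$ subject to $\rho(M)\le k$.

*Estimating $\Omega_0U$.* Let $U$ be a $p\times\mu$ matrix with orthonormal columns and $s$ nonzero rows, and put $\zeta=r^2\mu^{2/3}s^{1/3}$. An *atom* is the zero matrix or one of the matrices

$$\pm\,C_1\frac{\zeta}{\delta}\,\frac{e_iU_{l\cdot}}{\|U_{l\cdot}\|_{\ell_2}},\qquad 1\le i\le p,\quad U_{l\cdot}\ne0 .$$

Add to $\tilde BU$ every possible average of $\lceil\zeta/\delta^2\rceil$ atoms, allowing repetition. Project each result in Frobenius norm onto the convex set $\{\Theta:\|\Theta\|_{\ell_2}\le\nu\}$. This gives a finite set $\mathcal F$. Let $\Theta(U)$ minimize

$$\ell(\Theta)={\rm tr}(\Theta'S_1\Theta)-2\,{\rm tr}(\Theta'U)\quad\text{over }\mathcal F .$$

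*Estimating $\langle K,\Omega_0\rangle$.* A *test matrix* is a nonzero $K\in\{0,\pm1\}^{p\times p}$ with $\rho(K)\le2k$. Group its singular value decomposition as $K=\sum_{j\ge0}U_jD_jV_j'$, where $D_j$ contains the singular values in $(\sigma_j/2,\sigma_j]$ and $\sigma_j=2^{1-j}k$. Empty groups are omitted. With $\Theta_j=\Theta(U_j)$ and $\Xi_j=\Theta(V_j)$, set

$$\hat L(K)=\sum_j{\rm tr}\big\{D_j\big(U_j'\Xi_j+\Theta_j'V_j-\Theta_j'S_2\Xi_j\big)\big\}.$$

*Fitting.* If $K$ has $N$ nonzero entries, $s_1$ nonzero rows and $s_2$ nonzero columns, define

$$\Phi(K)=(1+rk^{1/3})\,\delta N+r^2\sqrt N\,(s_1\wedge s_2)^{1/3}(s_1\vee s_2)^{1/6}.$$

Let $\hat\Omega_r$ minimize $\max_K|\hat L(K)-\langle K,\Omega\rangle|/\Phi(K)$ over $\Omega\in\mathcal M(r)$. If $r$ exceeds a constant $c_0\in(0,1)$, we instead set $\hat\Omega_r=I$.

*Choosing $r$.* We use the method of Lepski (1990). Let $r_j=2^j\delta$ for $0\le j\le J$, where $J$ is the first index with $r_J\ge1$. The final estimate $\hat\Omega$ is $\hat\Omega_{r_j}$ for the smallest $j$ such that

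$$\|\hat\Omega_{r_j}-\hat\Omega_{r_i}\|_{\ell_2}\le2C_2\,\psi(r_i)\quad\text{for all }j\le i\le J.$$

## 3. Theory

Fix $A>0$. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and $A$, and may change from line to line. The tuning constants $c_0,C_0,C_1,C_2$ also depend only on $\nu$ and $A$.

### 3.1 Oracle Inequalities

Our main upper bound makes no sparsity assumption.

**Theorem 1** *The tuning constants can be chosen so that, for every $\Omega_0\in\mathcal E$, with probability at least $1-p^{-A}$,*

$$\|\hat\Omega-\Omega_0\|_{\ell_2}\le C\min\Big\{1,\ R(\Omega_0)+\frac{R(\Omega_0)^{5/2}}{\delta^{1/2}}\Big\}.$$

Because $\hat\Omega\in\mathcal E$, the same bound holds for $\|\hat\Omega^{-1}-\Sigma_0\|_{\ell_2}$. The next result concerns the linear programming estimate.

**Theorem 2** *Let $C_0$ be sufficiently large. If $\Omega_0\in\mathcal E$ and $\eta(\Omega_0)^2R(\Omega_0)\le c\delta$, then with probability at least $1-p^{-A}$,*

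$$\|\hat\Omega_{\rm LP}-\Omega_0\|_{\ell_q}\le C\,R_q(\Omega_0)\qquad\text{for all }1\le q\le\infty .$$

*In particular, this holds whenever $R(\Omega_0)^3\le c\delta$.*

### 3.2 Sparse Models

By (2), $\eta^2R\le\delta R_1^2$. Theorem 2 therefore applies whenever the benchmark in (1) is below a small constant. It recovers the rate $d\delta$ for matrices of degree $d$, and the rate $M\delta^{1-\alpha}$ when $\max_j\sum_i|\Omega_{ij}|^\alpha\le M$ with $0<\alpha<1$. As in Sun and Zhang (2013), no bound on $\|\Omega_0\|_{\ell_1}$ is needed.

For a Gaussian graphical model, $\rho(\Omega_0)$ is one plus the largest adjacency eigenvalue of the graph, and $R(\Omega_0)\le\rho(\Omega_0)\delta$. Theorem 1 gives the following.

**Corollary 3** *If $\Omega_0\in\mathcal E$ and $\rho(\Omega_0)\le k$, then with probability at least $1-p^{-A}$,*

$$\|\hat\Omega-\Omega_0\|_{\ell_2}\le C\Big(k\sqrt{\frac{\log p}n}+k^{5/2}\,\frac{\log p}n\Big).$$

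Thus $n\gg k^{5/2}\log p$ suffices for consistency. The degree of such a graph can be of order $k^2$, in which case (1) requires $n\gg k^4\log p$.

### 3.3 Approximately Sparse Models

Neither term in Theorem 1 can be improved.

**Theorem 4** *Suppose that $p\ge n^6$, $\delta\le c$ and $r\ge2\delta$. Then*

$$\inf_{\bar\Omega}\ \sup_{\Omega_0\in\mathcal M(r)}\mathbb P\big\{\|\bar\Omega-\Omega_0\|_{\ell_2}\ge c\,\psi(r)\big\}\ge\frac14,$$

*where $\bar\Omega$ ranges over all estimates.*

We can now compare the same sparsity assumption placed on $\Omega_0$ and on $\Sigma_0$.

**Corollary 5** *Under the conditions of Theorem 4,*

$$\inf_{\bar\Omega}\sup_{\Omega_0\in\mathcal M(r)}\mathbb E\|\bar\Omega-\Omega_0\|_{\ell_2}\asymp\psi(r),\qquad \inf_{\bar\Sigma}\sup_{\Sigma_0\in\mathcal M(r)}\mathbb E\|\bar\Sigma-\Sigma_0\|_{\ell_2}\asymp\min\{1,r\}.$$

There are three regimes:

| Ideal risk | Rate when $\Sigma_0\in\mathcal M(r)$ | Rate when $\Omega_0\in\mathcal M(r)$ |
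|---|---|---|
| $2\delta\le r\le\delta^{1/3}$ | $r$ | $r$ |
| $\delta^{1/3}\le r\le\delta^{1/5}$ | $r$ | $r^{5/2}\delta^{-1/2}$ |
| $\delta^{1/5}\le r\le1$ | $r$ | $1$ |

Yuan (2010) found equal rates for the two problems over $\ell_\alpha$ balls, and attributed this to the equal size of the parameter spaces. In Corollary 5 the parameter spaces are identical. Yet in the last regime, with $r\to0$, only the covariance problem admits a uniformly consistent estimate.

## 4. Discussions

Three questions remain open. First, we do not know whether the rate in the middle regime can be attained in polynomial time.

Second, the matrices used for the term $r^{5/2}\delta^{-1/2}$ have many very small entries. For exactly sparse matrices with $\rho(\Omega_0)\le k$, our arguments only place the sample size needed for consistency between $k^2\log p$ and $k^{5/2}\log p$.

Third, we have not optimized the condition $p\ge n^6$. It is used only for the lower bound, and faster rates may be possible when $p$ is close to $n$.

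## 5. Proofs

We say that an event has *high probability* if its probability can be made at least $1-p^{-A'}$, for any prescribed $A'$, by adjusting the constants. An intersection of polynomially many (in $p$) such events again has high probability.

### 5.1 Preliminaries

Let $S$ be the sample covariance matrix of $m$ observations, and let $\Omega_0\in\mathcal E$. We use two published facts. The first is the tail bound for Gaussian quadratic forms (Boucheron, Lugosi and Massart, 2013, Example 2.12). For a fixed matrix $F$ and $x>0$, with probability at least $1-2e^{-x}$,

$$|{\rm tr}\{(S-\Sigma_0)F\}|\le2\nu\|F\|_F\sqrt{x/m}+2\nu\|F\|_{\ell_2}\,x/m.\tag{3}$$

The second is Theorem 1 of Raskutti, Wainwright and Yu (2010). With probability at least $1-Ce^{-cm}$, for all $h\in\mathbb R^p$,

$$(h'Sh)^{1/2}\ge\tfrac14(h'\Sigma_0h)^{1/2}-9\,(\nu m^{-1}\log p)^{1/2}\|h\|_{\ell_1}.\tag{4}$$

The following lemma is a columnwise oracle inequality of the type introduced by Candès and Tao (2007).

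**Lemma 6** *If $C_0$ is sufficiently large and $\eta=\eta(\Omega_0)\le c$, then $\|\tilde\Omega-\Omega_0\|_{\rm col}\le C\eta$ with high probability.*

**Proof** Let $\omega=\Omega_0e_j$, and let $\beta^*$ minimize

$$(\beta-\omega)'\Sigma_0(\beta-\omega)+\delta^2\,|{\rm supp}(\beta)|.$$

At $\beta=\omega\,\mathbb I(|\omega|>\delta)$ the criterion is at most $\nu\eta^2$. Hence $\|\beta^*-\omega\|_{\ell_2}\le\nu\eta$, and $\beta^*$ has at most $\nu\eta^2/\delta^2$ nonzero entries.

Optimizing the $i$th coordinate alone lowers the quadratic part by $(\Sigma_0\beta^*-e_j)_i^2/(\Sigma_0)_{ii}$ and raises the penalty by at most $\delta^2$. Therefore $\|\Sigma_0\beta^*-e_j\|_{\ell_\infty}\le\sqrt\nu\,\delta$. The vector $\beta^*$ is deterministic and has length at most $2\nu$. By (3), it is feasible for the program in Section 2.2 with high probability.

Put $h=\tilde\Omega e_j-\beta^*$. Minimality of the $\ell_1$ norm shows that at least half of $\|h\|_{\ell_1}$ lies on the support of $\beta^*$, so

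$$\|h\|_{\ell_1}\le2\sqrt\nu\,(\eta/\delta)\|h\|_{\ell_2}.$$

Feasibility gives $h'S_0h\le2\tau\|h\|_{\ell_1}\le C\eta\|h\|_{\ell_2}$. Since $\delta\le\eta\le c$, inequality (4) holds with high probability and gives $h'S_0h\ge\|h\|_{\ell_2}^2/(64\nu)$. Thus $\|h\|_{\ell_2}\le C\eta$. ∎

### 5.2 Proof of Theorem 1

We first fix $r$ with $R(\Omega_0)\le r\le c_0$ and study $\hat\Omega_r$. Write $\Omega_0=B+W$, where $B=\Omega_0\,\mathbb I(|\Omega_0|\ge\delta)$. Then $\rho(B)\le k$ and $\|W\|_{\ell_2}\le r$.

Let $H=B-\tilde B$. By the definition of $\tilde B$, we have $\|H\|_{\rm col}\le2\|\tilde\Omega-B\|_{\rm col}$. By Lemma 6, we can choose $C_1$ so that with high probability

$$\rho(H)\le2k,\qquad\|H\|_{\rm col}\le C_1r/2.\tag{5}$$

We condition on $S_0$ and assume (5). The next lemma is the key step. Its exponent $1/3$, being smaller than $1/2$, makes all later sums converge geometrically.

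**Lemma 7** *Let $U$ be a fixed $p\times\mu$ matrix with orthonormal columns and $s$ nonzero rows. For $x>0$, with probability at least $1-2e^{-x}$,*

$$\|\Theta(U)-\Omega_0U\|_F^2\le C\big(r^2\mu^{2/3}s^{1/3}+x/n\big).$$

**Proof** We first show that $\mathcal F$ contains a good approximation to $\Theta^*=\Omega_0U$. Let $\mathcal I$ be the set of nonzero rows of $U$, and let $d_i$ count the nonzero entries $H_{il}$ with $l\in\mathcal I$. By (5),

$$\sum_id_i^2=\|\mathbb I(H\ne0)\mathbf 1_{\mathcal I}\|_{\ell_2}^2\le4k^2s.$$

Put $t=(s/\mu)^{1/3}\ge1$, so that $\zeta=t\mu r^2$. Set the columns of $H$ outside $\mathcal I$ to zero, and split the result as $H^-+H^+$. Here $H^-$ keeps the rows with $d_i\le t$, and $H^+$ keeps the others. Then

$$\Theta^*=\tilde BU+H^+U+H^-U+WU.$$

We have $\|WU\|_F^2\le\mu r^2\le\zeta$. By the Cauchy–Schwarz inequality in each row,

$$\|H^-u\|_{\ell_2}^2\le t\sum_{i,l}H_{il}^2u_l^2\le t\|H\|_{\rm col}^2\|u\|_{\ell_2}^2,$$

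so $\|H^-U\|_F^2\le C\zeta$.

The matrix $H^+$ has at most $\sum_id_i^2/t\le4k^2s/t$ nonzero entries. Since $\sum_l\|U_{l\cdot}\|_{\ell_2}^2=\mu$, the Cauchy–Schwarz inequality gives

$$\sum_{i,l}|H^+_{il}|\,\|U_{l\cdot}\|_{\ell_2}\le\Big(\frac{4k^2s}t\Big)^{1/2}\,\frac{C_1r}2\sqrt\mu=C_1\frac\zeta\delta.$$

Thus $H^+U=\sum_{i,l}H^+_{il}e_iU_{l\cdot}$ is a convex combination of atoms. We apply Maurey's sampling argument (Pisier, 1981). Draw $\lceil\zeta/\delta^2\rceil$ atoms independently with the weights of this combination. Each has Frobenius norm at most $C_1\zeta/\delta$, so their average has mean squared distance at most $C_1^2\zeta$ from $H^+U$. The projection defining $\mathcal F$ is a contraction and fixes $\Theta^*$. Consequently, using $\zeta\ge\delta^2$,

$$\min_{\Theta\in\mathcal F}\|\Theta-\Theta^*\|_F^2\le C\zeta,\qquad\log|\mathcal F|\le\lceil\zeta/\delta^2\rceil\log(2p^2+1)\le6n\zeta.\tag{6}$$

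Next, observe that

$$\ell(\Theta)-\ell(\Theta^*)=\|\Sigma_0^{1/2}(\Theta-\Theta^*)\|_F^2+{\rm tr}\{(S_1-\Sigma_0)F\},\qquad F=\Theta\Theta'-\Theta^*\Theta^{*\prime}.$$

For $\Theta\in\mathcal F$ we have $\|F\|_F\le2\nu\|\Theta-\Theta^*\|_F$ and $\|F\|_{\ell_2}\le\nu^2$. Apply (3) with $x+\log|\mathcal F|$ in place of $x$. With probability at least $1-2e^{-x}$, for all $\Theta\in\mathcal F$,

$$|{\rm tr}\{(S_1-\Sigma_0)F\}|\le\frac1{2\nu}\|\Theta-\Theta^*\|_F^2+C(\zeta+x/n).$$

Comparing $\ell(\Theta(U))$ with the value of $\ell$ at the minimizer in (6) proves the lemma. ∎

**Lemma 8** *With high probability, $|\hat L(K)-\langle K,\Omega_0\rangle|\le C\Phi(K)$ for all test matrices $K$.*

**Proof** Fix $K$ with $N$ nonzero entries, and let $x=(A'+7)N\log p$. The argument is symmetric in rows and columns, so assume $s_1\le s_2$. Since $\|K\|_F^2=N$, the size $\mu_j$ of $D_j$ satisfies

$$\mu_j\le\min\{s_1,\ 4N/\sigma_j^2\}.\tag{7}$$

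Define

$$a_j=r\mu_j^{1/3}s_1^{1/6}+\delta\sqrt N,\qquad b_j=r\mu_j^{1/3}s_2^{1/6}+\delta\sqrt N.$$

The matrices $U_j$ and $V_j$ have at most $s_1$ and $s_2$ nonzero rows, and at most $p$ groups are nonempty. By Lemma 7, outside an event of probability $4pe^{-x}$,

$$\|\Theta_j-\Omega_0U_j\|_F\le Ca_j,\qquad\|\Xi_j-\Omega_0V_j\|_F\le Cb_j\qquad\text{for all }j.$$

With $F=\sum_j\Xi_jD_j\Theta_j'$, direct expansion gives

$$\langle K,\Omega_0\rangle-\hat L(K)=\sum_j{\rm tr}\{D_j(\Theta_j-\Omega_0U_j)'\Sigma_0(\Xi_j-\Omega_0V_j)\}+{\rm tr}\{(S_2-\Sigma_0)F\}.$$

The sum is at most $C\sum_j\sigma_ja_jb_j$ in absolute value. For the last term, write

$$F=\Omega_0K'\Omega_0+\sum_j\big\{(\Xi_j-\Omega_0V_j)D_j\Theta_j'+\Omega_0V_jD_j(\Theta_j-\Omega_0U_j)'\big\}.$$

This shows that $\|F\|_F\le C\sqrt N+C\sum_j\sigma_j(a_j+b_j)$. Also $\|F\|_{\ell_2}\le\nu^2\sum_j\sigma_j\le4\nu^2k$.

Since $F$ is independent of $S_2$, we may apply (3). Note that $a_j,b_j\ge\delta\sqrt N$ and $k\delta=r\le1$. Outside a further event of probability $2e^{-x}$, we obtain

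$$|\hat L(K)-\langle K,\Omega_0\rangle|\le C\delta N+C\sum_j\sigma_ja_jb_j.\tag{8}$$

It remains to bound the sum in (8). Use the first bound in (7) when $\sigma_j\le(N/s_1)^{1/2}$ and the second otherwise. Summing two geometric series gives

$$\sum_j\sigma_j\mu_j^{2/3}\le C\sqrt N\,s_1^{1/6}.$$

The second bound in (7) alone gives $\sum_j\sigma_j\mu_j^{1/3}\le C(kN)^{1/3}$. Therefore

$$\sum_j\sigma_ja_jb_j\le Cr^2\sqrt N\,s_1^{1/3}s_2^{1/6}+Cr\delta k^{1/3}N^{5/6}s_2^{1/6}+4k\delta^2N\le C\Phi(K),$$

where the last step uses $s_2\le N$.

There are at most $(2p^2)^N\le p^{3N}$ test matrices with $N$ nonzero entries. The total failure probability is thus at most $\sum_{N\ge1}(4p+2)\,p^{-(A'+4)N}\le p^{-A'}$. ∎

We now pass from test matrices to the spectral norm by a dyadic decomposition, in the spirit of Bilu and Linial (2006).

**Lemma 9** *With high probability, $\|\hat\Omega_r-\Omega_0\|_{\ell_2}\le C(r+\sqrt k\,r^2)$.*

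**Proof** Put $\Delta=\hat\Omega_r-\Omega_0$. Since $\Omega_0\in\mathcal M(r)$, Lemma 8 implies that $|\langle K,\Delta\rangle|\le C\Phi(K)$ for every test matrix $K$.

Let $G$ be the indicator matrix of the positions where $|\hat\Omega_r|\ge\delta$ or $|\Omega_0|\ge\delta$. Then $\|G\|_{\ell_2}\le2k$. At the other positions, $|\Delta|\le|\hat\Omega_r|\wedge\delta+|\Omega_0|\wedge\delta$, and this part of $\Delta$ has norm at most $2r$. It suffices to bound $\sum_{i,j}G_{ij}|\Delta_{ij}|v_iv_j$ for nonnegative unit vectors $v$.

Relabel the coordinates so that $v_1\ge v_2\ge\cdots$. For $a\ge0$ with $2^a\le p$, let

$$I_a=\{i\le p:2^a\le i<2^{a+1}\},\qquad w_a=v_{2^a},\qquad x_a=2^{a/2}w_a.$$

Monotonicity gives $\sum_ax_a^2\le2$. Let $K_{ab}$ have entries $G_{ij}\,{\rm sign}(\Delta_{ij})$ on $I_a\times I_b$ and zeros elsewhere. It is either a test matrix or zero, and we set $\Phi(0)=0$. Then

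$$\sum_{i,j}G_{ij}|\Delta_{ij}|v_iv_j\le\sum_{a,b}w_aw_b\langle K_{ab},\Delta\rangle\le C\sum_{a,b}w_aw_b\,\Phi(K_{ab}).$$

Let $N_{ab}$ be the number of nonzero entries of $K_{ab}$. The vector equal to $w_a$ on each $I_a$ has squared length at most $2$, so $\sum_{a,b}w_aw_bN_{ab}\le4k$. The first term of $\Phi$ therefore contributes at most $4(r+k^{1/3}r^2)$.

For the second term, $N_{ab}\le2k\,2^{(a+b)/2}$, and for $K_{ab}$

$$(s_1\wedge s_2)^{1/3}(s_1\vee s_2)^{1/6}\le2^{(a+b)/4-|a-b|/12}.$$

Its contribution is at most

$$\sqrt{2k}\,r^2\sum_{a,b}x_ax_b\,2^{-|a-b|/12}\le C\sqrt k\,r^2.$$

Since $k\ge1$, the lemma follows. ∎

To finish the proof of Theorem 1, note that $\sqrt k\,r^2=r^{5/2}\delta^{-1/2}$, and that every $\hat\Omega_r$ has error at most $\nu$. Let $j_0$ be the first index with $r_{j_0}\ge\min\{1,R(\Omega_0)\}$. For a suitable $C_2$, with high probability,

$$\|\hat\Omega_{r_j}-\Omega_0\|_{\ell_2}\le C_2\,\psi(r_j)\quad\text{for all }j_0\le j\le J.$$

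This follows from Lemma 9 when $r_j\le c_0$, and from $\psi(r_j)\ge c_0$ otherwise. On this event the selected index is at most $j_0$, so $\|\hat\Omega-\Omega_0\|_{\ell_2}\le3C_2\psi(r_{j_0})$. Finally, $r_{j_0}\le2R(\Omega_0)$ and $\psi(2r)\le2^{5/2}\psi(r)$. ∎

### 5.3 Proof of Theorem 2

Write $\eta$, $R$ and $R_q$ for their values at $\Omega_0$. By (2), the hypothesis implies $\eta^2\le c$. By Lemma 6, we may assume that $\|\tilde\Omega-\Omega_0\|_{\rm col}\le C\eta\le\nu$. We prove by induction that

$$\|\Omega^{(t)}-\Omega_0\|_{\ell_2}\le5R\,\tau_t/\delta.\tag{9}$$

This holds at $t=0$ because $\tau_0\ge\nu$ and $R\ge\delta$. Step 1 of the algorithm preserves it, since it replaces an error larger than $\nu$ by one at most $\nu$.

In round $t$,

$$Y-\Omega_0=-Q-\Omega^{(t-1)}(S^{(t)}-\Sigma_0)\tilde\Omega,\qquad Q=(\Omega^{(t-1)}-\Omega_0)\Sigma_0(\tilde\Omega-\Omega_0).$$

The rows of $\Omega^{(t-1)}$ and the columns of $\tilde\Omega$ have length at most $2\nu$ and are independent of $S^{(t)}$. For $C_0\ge4\nu$, we have $n_t\ge2^{t-T-3}n$. By (3), with high probability every entry of $\Omega^{(t-1)}(S^{(t)}-\Sigma_0)\tilde\Omega$ is at most $C2^{T-t}\delta$ in absolute value. This $C$ does not depend on $C_0$, so the bound is at most $\tau_t/2$ when $C_0$ is large.

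The elementary inequality $(x-\tau_t/2)_+\le x^2/(2\tau_t)$ shows that the criterion in Step 3 is at most $\|Q\|_{\rm col}^2/(2\tau_t)$ at $\Omega_0$. The same bound then holds at the minimizer $M$. Hence the symmetric matrix $Z=(|M-\Omega_0|-2\tau_t)_+$ satisfies, for every $q$,

$$\|Z\|_{\ell_q}\le\|Z\|_{\ell_1}\le\frac{\|Q\|_{\rm col}^2}{\tau_t}\le C\,\frac{\eta^2R}{\delta}\cdot\frac{R\tau_t}\delta\le\frac{R\tau_t}\delta.$$

Here we used (9) at $t-1$, the identity $\tau_{t-1}=2\tau_t$, and the hypothesis.

Soft thresholding at level $2\tau_t$ is 1-Lipschitz. It maps any number within $2\tau_t$ of $\omega$ to a number within $|\omega|\wedge4\tau_t$ of $\omega$. Therefore, entrywise,

$$|\Omega^{(t)}-\Omega_0|\le|\Omega_0|\wedge4\tau_t+Z\le\frac{4\tau_t}\delta\big(|\Omega_0|\wedge\delta\big)+Z.$$

It follows that $\|\Omega^{(t)}-\Omega_0\|_{\ell_q}\le(4R_q+R)\tau_t/\delta\le5R_q\tau_t/\delta$. Taking $q=2$ completes the induction, and taking $t=T$ proves the theorem. ∎

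### 5.4 Proof of Theorem 4

The classes $\mathcal M(r)$ increase with $r$, and $\psi(\delta^{1/5})=1$. We may therefore assume $r\le\delta^{1/5}$. Then $k=r/\delta$ satisfies

$$2\le k\le\delta^{-4/5}\le n^{2/5},\qquad\sqrt k\,r^2\le1.\tag{10}$$

By choosing $c$ small, we may also take $r$ small and $p$ large.

**The term $r$.** We use the star construction of Yuan (2010). Let $s=\lfloor k^2\rfloor\le p^{1/6}$. By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a family of vectors $b\in\{0,1\}^p$, each with $b_1=0$ and $s$ ones, at mutual Hamming distance at least $s/2$. Its log-cardinality is at least $0.233\,s\log\{(p-1)/s\}\ge0.1\,s\log p$.

For a small constant $a\le1/2$, put $\Omega_b=I+a\delta(e_1b'+be_1')$. Then $\Omega_b\in\mathcal E$ and $R(\Omega_b)\le\delta+ar\le r$. Distinct members are at spectral distance at least $a\delta\sqrt{s/2}\ge ar/2$.

The only eigenvalues of $\Omega_b$ different from one are $1\pm a\delta\sqrt s$. The Kullback–Leibler divergence of the law of the sample from its law under $I$ is therefore at most $2na^2\delta^2s=2a^2s\log p$. By Fano's lemma, every estimate has error at least $ar/4$ with probability at least $1/2$ under some $\Omega_b$.

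If $k^3\delta^2\le1$, then $\sqrt k\,r^2\le r$ and the proof is complete. From now on, assume $k^3\delta^2>1$. In particular, $k$ is large.

**An expander inside a sparse graphical model.** Let $d$ be a power of two with $k/16<d\le k/8$. Put $m=d^3$, $\kappa=1/9$ and $P=m^{-1}\mathbf 1\mathbf 1'\in\mathbb R^{m\times m}$.

Subtracting the small entries of $P$ from an expander removes its top eigenvalue. Kumar et al. (2026) use this effect in a counterexample to covariance thresholding. Here we need, in addition, that the difference can be produced by a sparse graphical model.

**Lemma 10** *There are a symmetric stochastic $m\times m$ matrix $G$ with $d$ nonzero entries in each row, and an $8m\times8m$ covariance matrix $\Psi$, with the following properties.*

*(a) $\|\Psi-I\|_{\ell_2}\le1/4$, and $\Psi^{-1}$ has at most $2d+1$ nonzero entries in each row.*

*(b) With $E=(I_m,0,\dots,0,I_m)'\in\mathbb R^{8m\times m}$,*

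$$E'\Psi E=2I+\tfrac12\kappa^7\sqrt d\,(G-P).$$

**Proof** We use a standard Cayley graph built from a small-bias set; see Alon et al. (1992) for constructions of this kind. Let $\mathbb F$ be the field with $d$ elements, with trace ${\rm Tr}:\mathbb F\to\mathbb F_2$. For functions on $\mathbb F^3$, define

$$(Gf)(x)=\frac1d\sum_{t\in\mathbb F}f\big(x+(t,t^3,t^5)\big).$$

This matrix is symmetric because the characteristic is two. For $a\in\mathbb F^3$, the character $x\mapsto(-1)^{{\rm Tr}(a\cdot x)}$ is an eigenvector, with eigenvalue

$$\frac1d\sum_t(-1)^{{\rm Tr}(a_1t+a_2t^3+a_3t^5)}.$$

Weil's bound states that $|\sum_t(-1)^{{\rm Tr}\,g(t)}|\le(\deg g-1)\sqrt d$ for every polynomial $g$ of odd degree (Lidl and Niederreiter, 1997, Theorem 5.38). So the eigenvalues with $a\ne0$ are at most $4/\sqrt d$ in absolute value. Hence

$$\tfrac14\sqrt d\,(G-P)=\mathsf H^{\otimes3}\Lambda\,\mathsf H^{\otimes3},$$

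where $\Lambda$ is diagonal with entries in $[-1,1]$, and $\mathsf H=d^{-1/2}\big((-1)^{{\rm Tr}(ax)}\big)_{a,x\in\mathbb F}$ is symmetric and orthogonal.

Since $\mathsf H^{\otimes3}=(\mathsf H\otimes I\otimes I)(I\otimes\mathsf H\otimes I)(I\otimes I\otimes\mathsf H)$, we obtain

$$\tfrac14\sqrt d\,(G-P)=F_7F_6\cdots F_1.$$

Each $F_t$ is symmetric, has norm at most one, has at most $d$ nonzero entries per row, and has a diagonal square.

Let $\xi_0,\varepsilon_1,\dots,\varepsilon_7$ be independent $\mathcal N(0,I_m)$ vectors, and set

$$\xi_t=\kappa F_t\xi_{t-1}+(I-\kappa^2F_t^2)^{1/2}\varepsilon_t,\qquad1\le t\le7.$$

Let $\Psi$ be the covariance matrix of $(\xi_0,\dots,\xi_7)$. Its diagonal blocks are $I$, and ${\rm Cov}(\xi_t,\xi_u)=\kappa^{t-u}F_t\cdots F_{u+1}$ for $t>u$. This gives (b), as well as $\|\Psi-I\|_{\ell_2}\le2\kappa/(1-\kappa)=1/4$.

By the Markov property, $\Psi^{-1}$ is block tridiagonal. Its diagonal blocks are functions of the matrices $F_t^2$, and so are diagonal. Its off-diagonal blocks are $-\kappa(I-\kappa^2F_t^2)^{-1}F_t$. This proves (a). ∎

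**The hypotheses.** Put

$$D=n^2m^2,\qquad L=\lfloor p/(2m)\rfloor,\qquad\beta=r^2/8,\qquad\theta=\tfrac12\kappa^7\sqrt d\,\beta.$$

By (10), $c\sqrt k\,r^2\le\theta\le\kappa^7$. Also $m\le p^{1/5}$ and $8mD\le8^{-8}n^{28/5}\le p/2$.

Among the coordinates of $x\in\mathbb R^p$, reserve $m$ disjoint groups of size $L$, indexed by $\mathbb F^3$. Reserve also $D$ further disjoint blocks $z_1,\dots,z_D$, each of size $8m$. The null matrix $\Omega_*$ is block diagonal. It equals $\Psi^{-1}$ on each block $z_l$ and the identity elsewhere.

An alternative is specified by signs $\epsilon\in\{\pm1\}^D$ and a set $\mathcal T$ containing one coordinate from each group. Writing $y=x_{\mathcal T}\in\mathbb R^m$, define the symmetric matrix $\Omega_{\mathcal T,\epsilon}$ by

$$x'\Omega_{\mathcal T,\epsilon}\,x=x'\Omega_*x+y'(2\beta I+\theta G)y-2\sqrt{\beta/D}\,\sum_{l=1}^D\epsilon_l\,z_l'Ey.\tag{11}$$

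We check that all these matrices belong to $\mathcal M(r)$. The matrix of absolute values of the cross terms in (11) has norm $\sqrt{\beta/D}\,\sqrt{2D}=r/2$. The rest of $\Omega_{\mathcal T,\epsilon}$ has at most $2d+1$ nonzero entries per row. Thus

$$R(\Omega_{\mathcal T,\epsilon})\le r/2+(2d+1)\delta\le r,$$

and the same holds for $\Omega_*$. The eigenvalues of $\Omega_*$ lie in $[4/5,4/3]$, and

$$\|\Omega_{\mathcal T,\epsilon}-\Omega_*\|_{\ell_2}\le2\beta+\theta+r/2\le1/4,$$

so all eigenvalues lie in $[1/2,2]$. Evaluating (11) at the unit vector $u_{\mathcal T}=m^{-1/2}\mathbf 1_{\mathcal T}$ gives the separation

$$\|\Omega_{\mathcal T,\epsilon}-\Omega_*\|_{\ell_2}\ge\theta.\tag{12}$$

**The hypotheses cannot be distinguished.** Complete the square in each $z_l$ in (11). Under $\Omega_{\mathcal T,\epsilon}$, the blocks are conditionally independent given $y$, with

$$z_l\mid y\sim\mathcal N\big(\epsilon_l\sqrt{\beta/D}\,\Psi Ey,\ \Psi\big).$$

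By Lemma 10(b), the marginal inverse covariance matrix of $y$ is

$$I+2\beta I+\theta G-\beta E'\Psi E=I+\theta P.$$

The expander $G$ has thus cancelled. The remaining coordinates are independent standard normal variables.

Let $\mathbb P_*$ be the law of the sample under $\Omega_*$. Let $\mathbb P_{\mathcal T}$ be its law under $\Omega_{\mathcal T,\epsilon}$, averaged over uniform signs. Let $\mathbb Q_{\mathcal T}$ be the law obtained from $\mathbb P_{\mathcal T}$ by replacing all blocks $z_l$ with independent $\mathcal N(0,\Psi)$ vectors.

We first compare $\mathbb P_{\mathcal T}$ with $\mathbb Q_{\mathcal T}$, conditionally on $y^{(1)},\dots,y^{(n)}$. Stack the $n$ observations of $\Psi^{-1/2}z_l$. Under $\mathbb P_{\mathcal T}$, the $D$ stacked vectors are independent with law $\frac12\mathcal N(h,I)+\frac12\mathcal N(-h,I)$, where

$$\|h\|_{\ell_2}^2=\frac\beta D\sum_iy^{(i)\prime}E'\Psi Ey^{(i)}\le\frac{3\beta}D\sum_i\|y^{(i)}\|_{\ell_2}^2.$$

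The $\chi^2$ divergence of this mixture from $\mathcal N(0,I)$ is $\cosh(\|h\|_{\ell_2}^2)-1$. Its Kullback–Leibler divergence is therefore at most $\log\cosh(\|h\|_{\ell_2}^2)\le\|h\|_{\ell_2}^4/2$. By Pinsker's inequality, the conditional total variation distance is at most $\sqrt D\,\|h\|_{\ell_2}^2/2$. Since $\mathbb E\|y\|_{\ell_2}^2\le m$,

$${\rm TV}(\mathbb P_{\mathcal T},\mathbb Q_{\mathcal T})\le\frac{3\beta nm}{2\sqrt D}=\frac{3\beta}2\le\frac14.\tag{13}$$

Next let $\bar{\mathbb Q}$ be the average of $\mathbb Q_{\mathcal T}$ over uniform $\mathcal T$. The laws $\mathbb Q_{\mathcal T}$ and $\mathbb P_*$ differ only on the $m$ groups. There the covariance matrix under $\mathbb Q_{\mathcal T}$ is $I-\theta_1u_{\mathcal T}u_{\mathcal T}'$, with $\theta_1=\theta/(1+\theta)$. The overlap $O$ of two independent copies of $\mathcal T$ is binomial with parameters $m$ and $1/L$. A Gaussian integral gives

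$$1+\chi^2(\bar{\mathbb Q},\mathbb P_*)=\mathbb E\big(1-\theta_1^2O^2/m^2\big)^{-n/2}\le\mathbb E\,e^{n\theta^2O/m}\le\exp\Big(\frac mL\,e^{n\theta^2/m}\Big).$$

Because $k^3\delta^2>1$ and $d>k/16$,

$$\frac{n\theta^2}m=\frac{\theta^2\log p}{\delta^2d^3}\le16^3\kappa^{14}\log p\le\frac14\log p.$$

Also $m/L\le4m^2/p\le4p^{-3/5}$. For large $p$, it follows that ${\rm TV}(\bar{\mathbb Q},\mathbb P_*)\le1/4$.

Together with (13), this shows that the uniform mixture of all alternatives is within total variation distance $1/2$ of $\mathbb P_*$. Consider the test that rejects when $\|\bar\Omega-\Omega_*\|_{\ell_2}\ge\theta/2$. Its two error probabilities sum to at least $1/2$. By (12), under $\Omega_*$ or under some alternative, $\bar\Omega$ has error at least $\theta/2\ge c\sqrt k\,r^2$ with probability at least $1/4$. In the present case $\psi(r)\le2\sqrt k\,r^2$, which completes the proof. ∎

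### 5.5 Proof of Corollary 5

The first statement follows from Theorem 4 and Theorem 1 with $A=1$. Indeed, the error of $\hat\Omega$ never exceeds $\nu$, and $1/p\le\delta\le\psi(r)$.

For the second statement, (3) shows that with probability at least $1-1/p$, every entry of the full sample covariance matrix is within $C\delta$ of the corresponding entry of $\Sigma_0$. Soft thresholding at that level has entrywise error at most $|\Sigma_0|\wedge2C\delta$, and hence spectral error at most a constant multiple of $r$. Passing to a nearest point of $\mathcal E$ at most doubles this error and bounds it by $\nu$.

For the matching lower bound, use the stars of Section 5.4 as covariance matrices, with $\min\{1,r\}$ in place of $r$. We still have $s\le\delta^{-2}\le p^{1/6}$, and the separation and divergence bounds are unchanged. ∎

## References

N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3:289-304, 1992.

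P. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36:2577-2604, 2008.

Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26:495-519, 2006.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T.T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594-607, 2011.

T.T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 44:455-488, 2016.

E.J. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35:2313-2351, 2007.

D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425-455, 1994.

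N. El Karoui. Operator norm consistent estimation of large dimensional sparse covariance matrices. *Annals of Statistics*, 36:2717-2756, 2008.

J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205-1229, 2015.

S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454-466, 1990.

R. Lidl and H. Niederreiter. *Finite Fields*, second edition. Cambridge University Press, 1997.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique, 1981.

G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241-2259, 2010.

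Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43:991-1026, 2015.

Q. Sun, K.M. Tan, H. Liu and T. Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158, 2017.

T. Sun and C.-H. Zhang. Sparse matrix inversion with scaled Lasso. *Journal of Machine Learning Research*, 14:3385-3418, 2013.

M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research*, 11:2261-2286, 2010.

C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76:217-242, 2014.
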